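\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}

\newcommand{\N}{{\mathds N}}
\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\one}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title[Strong Consistency of the Quantile Bootstrap]{An Exact Criterion for Strong Consistency of the Quantile Bootstrap under Summable Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stationary sequence with summable strong mixing coefficients. Suppose that its distribution function is continuous at the $p$-quantile and that the empirical distribution function has positive limit variance there. For block lengths with $l\to\infty$ and $l/n\to0$, we prove that the circular block bootstrap of the sample quantile is strongly consistent if and only if the quantile function and the block lengths each pass an explicit series test. Contrary to a published claim, differentiability at the quantile is not enough: even for independent data, all laws with median zero can be almost sure limit points of the bootstrap distribution. Every absolutely continuous distribution, however, passes the test at almost every level $p$. We also prove a nonlinear almost sure Bahadur representation. No nonsummable mixing rate guarantees this representation or strong consistency.
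\end{abstract}

\maketitle

\section{Almost Sure Behaviour of Quantiles}

Throughout, $(X_n)_{n\in\Z}$ is a strictly stationary real sequence with marginal distribution function $F$ and quantile function
\begin{equation*}
Q(u)=F^{-1}(u)=\inf\{t\in\R: F(t)\ge u\},\qquad 0<u<1.
\end{equation*}
We fix $p\in(0,1)$ and estimate $t_p=Q(p)$ by $F_n^{-1}(p)$, where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$. When $f=F'(t_p)>0$, this estimator is usually studied through the linearization
\begin{equation}\label{eq:bahadur}
F_n^{-1}(p)-t_p=\frac{p-F_n(t_p)}{f}+R_n .
\end{equation}
For independent data, Bahadur (1966) obtained $R_n=O(n^{-3/4}\log n)$ almost surely from a bounded second derivative. Ghosh (1971) obtained $R_n=o_P(n^{-1/2})$ from the first derivative alone. We measure dependence as follows.

\begin{defi}
For $k\ge1$, the strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge k)$. We put $\alpha(0)=1$.
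\end{defi}

Almost sure bounds for $R_n$ are due to Babu and Singh (1978) when $\alpha(k)$ decays exponentially, and to Yoshihara (1995), Sun (2006) and Wendler (2011) when it decays like a sufficiently high power of $k$. Sharipov and Wendler (2013) showed that for convergence in probability, of the remainder and also of the block bootstrap, Ibragimov's condition $\sum_k\alpha(k)<\infty$ is enough. They also treated distribution functions that behave like a power at $t_p$.

We develop the almost sure theory under Ibragimov's condition, with no assumption on the shape of $F$. Our standing hypothesis is
\begin{equation}\tag{A}\label{A}
\sum_{k=1}^\infty\alpha(k)<\infty\quad\text{and}\quad F\text{ is continuous at }t_p .
\end{equation}
It implies that $\sigma^2=\lim_n n\var F_n(t_p)$ exists. The main result, a necessary and sufficient condition for strong consistency of the bootstrap, is stated in Section 2, and all proofs are in Section 3. We begin with the sample quantile itself.

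\begin{theo}\label{thm:bahadur}
Under \eqref{A}, almost surely
\begin{equation*}
F_n^{-1}(p)=Q\big(2p-F_n(t_p)+o(n^{-1/2})\big).
\end{equation*}
If in addition, for some $f>0$,
\begin{equation}\label{eq:LL}
F(t_p+h)=p+fh+o\Big(|h|\big/\sqrt{\log\log(1/|h|)}\Big)\qquad(h\to0),
\end{equation}
then \eqref{eq:bahadur} holds with $R_n=o(n^{-1/2})$ almost surely.
\end{theo}

Condition \eqref{eq:LL} holds if $F$ is twice differentiable at $t_p$ with $F'(t_p)>0$. The earlier almost sure results give smaller remainders under their stronger assumptions. The mixing condition in Theorem \ref{thm:bahadur} is optimal, see Theorem \ref{thm:sharp}.

\section{Strong Consistency of the Block Bootstrap}

We use the circular block bootstrap of Politis and Romano (1992). Arrange $X_1,\dots,X_n$ on a circle and choose a block length $l\le n$. From the $n$ arcs of $l$ consecutive observations, draw $b=\lfloor n/l\rfloor$ independently and uniformly, and join them into $X_1^\star,\dots,X_{bl}^\star$. Let $F_n^\star$ be the empirical distribution function of the resample, and let $P^\star$, $E^\star$, $\var^\star$ refer to resampling given the data. The error of the bootstrap is
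\begin{equation*}
D_n(l)=\sup_{t\in\R}\Big|P^\star\big(F_n^{\star-1}(p)-F_n^{-1}(p)\le t\big)-P\big(F_n^{-1}(p)-t_p\le t\big)\Big| .
\end{equation*}
For deterministic block lengths $l_n$, the bootstrap is \emph{weakly consistent} if $D_n(l_n)\to0$ in probability, and \emph{strongly consistent} if $D_n(l_n)\to0$ almost surely.

For the mean of independent data, the difference between the two notions is well understood, see Gin\'e and Zinn (1989). For means of mixing sequences, weak consistency was proved by Radulovi\'c (1996), and almost sure results by Shao and Yu (1993) and Peligrad (1998). For quantiles of independent data, Bickel and Freedman (1981) treated smooth $F$ and Knight (1998) nonregular $F$.

For quantiles of mixing data, Sun and Lahiri (2006) proved strong consistency of the moving block bootstrap. They need a continuous positive density near $t_p$, $\alpha(k)=O(k^{-a})$ with $a>9.5$, and $l_n=o(n^{1/2})$. Kuffner, Lee and Young (2017) found rates in probability for $a>5$. Sharipov and Wendler (2013) state strong consistency when $F'(t_p)>0$ exists, $a>1$, and $l_n$ is constant on dyadic intervals and of order between $n^{\eps}$ and $n^{1-\eps}$. We will see that this last statement needs a further hypothesis on $F$.

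Our criterion asks how far from $p$ one has to go to find a place where $Q$ does not look linear at a given scale. Put $Q=-\infty$ on $(-\infty,0]$ and $Q=\infty$ on $[1,\infty)$. For $0<h<1-p$ let $a(h)=Q(p+h)-Q(p)$, which is positive under \eqref{A}. For $u\in(0,1)$, $\eps>0$ and large $j\in\N$, define
\begin{gather*}
\omega(u,h)=\sup_{|y|\le1}\Big|\frac{Q(u+yh)-Q(u)}{a(h)}-y\Big|,\\
r_j(\eps)=\inf\big\{2^j|u-p|:\ \omega(u,2^{-j})>\eps\big\}.
\end{gather*}
For the block lengths, put $\kappa_m=\min\{n/l_n:2^m\le n<2^{m+1}\}$.

\begin{theo}\label{thm:main}
Assume \eqref{A}, $\sigma^2>0$, $l_n\to\infty$ and $l_n/n\to0$.
\begin{enumerate}
\item[(a)] The bootstrap is weakly consistent if and only if $r_j(\eps)\to\infty$ for every $\eps>0$.
\item[(b)] The bootstrap is strongly consistent if and only if both
\begin{align}
\sum_j\exp\big(-r_j(\eps)^2\big)&<\infty\quad\text{for every }\eps>0,\tag{S}\label{S}\\
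\sum_m\exp(-c\kappa_m)&<\infty\quad\text{for every }c>0.\tag{B}\label{B}
\end{align}
In that case $\max_{l_n'\le l\le l_n}D_n(l)\to0$ almost surely whenever $l_n\ge l_n'\to\infty$.
\end{enumerate}
\end{theo}

So weak consistency corresponds to the terms of the two series tending to zero, and strong consistency to their being summable. Neither test involves the dependence structure. Test \eqref{S} is a relative of the Kolmogorov--Erd\H os test for the law of the iterated logarithm (Erd\H os, 1942). It decides whether the sample quantile returns infinitely often to places where $Q$ is irregular.

Condition \eqref{B} holds whenever $l_n=o(n/\log\log n)$, however erratic $l_n$ is. If $n/l_n$ is within a bounded factor of a nondecreasing sequence, the two conditions are equivalent. The last assertion of the theorem allows the block length to be selected from $[l_n',l_n]$ by any rule based on the data.

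\begin{cor}\label{cor}
Let $\sum_k\alpha(k)<\infty$, $l_n\to\infty$ and $l_n=o(n/\log\log n)$.
\begin{enumerate}
\item[(a)] If $\sigma^2>0$, and $F$ either satisfies \eqref{eq:LL} or has a positive continuous derivative near $t_p$, then the bootstrap is strongly consistent.
\item[(b)] If $F$ is absolutely continuous, then the bootstrap is strongly consistent for Lebesgue almost every $p$ at which $\sigma^2>0$.
\end{enumerate}
\end{cor}

In part (b) the density may be discontinuous everywhere. A finite positive derivative is not necessary for \eqref{S}: if $Q(p+h)-Q(p)=h|\log|h||^{\gamma}$ for small $|h|$ and some $\gamma\in\R$, then $r_j(\eps)\ge j$ for large $j$. It is not sufficient either, and the failure can be drastic.

\begin{theo}\label{thm:universal}
For every $p$ there is a continuous distribution function $F$ with $F'(t_p)=1$ and the following property. Let $(X_n)$ have marginal $F$, $\sum_k\alpha(k)<\infty$ and $\sigma^2>0$, and let $l_n\to\infty$ satisfy \eqref{B}. Then, almost surely, every probability law with median $0$ is a weak limit point of the bootstrap laws of $\sqrt n\,(F_n^{\star-1}(p)-F_n^{-1}(p))$.
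\end{theo}

For this $F$ the sample quantile is asymptotically normal and the bootstrap is weakly consistent. Independent data are allowed, so Theorem 4 and Corollary 3 of Sharipov and Wendler (2013; arXiv numbering) do not hold as stated. Their argument controls the bootstrap at the points $t_p+t/\sqrt n$ for fixed $t$. But the bootstrap quantile lies near $F_n^{-1}(p)$, and $\sqrt n(F_n^{-1}(p)-t_p)$ is almost surely unbounded. This does not affect their results in probability. By Theorem \ref{thm:main}, \eqref{S} is exactly the hypothesis missing from their Corollary 3.

Finally, no slower mixing rate will do, even for the uniform distribution.

\begin{theo}\label{thm:sharp}
Let $\gamma(k)>0$ be nonincreasing with $\sum_k\gamma(k)=\infty$, and let $p=1/2$. There is a stationary sequence with uniform marginal on $[-1,1]$, independent signs (so $\sigma^2=1/4$) and $\alpha(k)\le\gamma(k)$ for all $k\ge1$, such that
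\begin{enumerate}
\item[(a)] $\sqrt nR_n$ does not converge to $0$ almost surely, and
\item[(b)] the bootstrap is not strongly consistent for any deterministic block lengths.
\end{enumerate}
\end{theo}

\section{Proofs}

We first pass to uniform variables. Let $U_i$ be uniform on $[F(X_i-),F(X_i)]$, using i.i.d.\ randomizers independent of the data. Then $(U_i)$ is stationary, has uniform marginals and the same mixing coefficients, and $X_i=Q(U_i)$ almost surely. Let $\F_j=\sigma(U_i:i\le j)$. Let $G_n$ and $G_n^\star$ be the empirical distribution functions of the $U_i$ and of their resample, and put $u_n=G_n^{-1}(p)$, $u_n^\star=G_n^{\star-1}(p)$. Then
\begin{equation*}
F_n^{-1}(p)=Q(u_n),\qquad F_n^{\star-1}(p)=Q(u_n^\star),\qquad F_n(t_p)=G_n(p).
\end{equation*}

We always write $N=2^m$ and $q=\lceil\sqrt N\rceil$. Unless stated otherwise, $n$ and $m$ are linked by $N\le n<2N$. For an interval $I\subset[0,1]$ of length $|I|>0$, let
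\begin{equation*}
Y_i=\one_{\{U_i\in I\}}-|I|,\qquad S_k=S_k(I)=\sum_{i=1}^kY_i,\qquad v=v_m(I)=\sum_{k=0}^q\min(\alpha(k),|I|).
\end{equation*}
Positive constants $C,c$ may depend on the mixing coefficients and on fixed parameters, but never on $m$, $I$ or a block length. We have $v\le C$ and $|\cov(Y_0,Y_k)|\le\min(\alpha(k),|I|)$. Hence $ES_l^2/l$ is bounded and converges, uniformly in $I$, to a limit $\sigma^2(I)$, and $\sigma^2(I)\to0$ as $|I|\to0$. Error terms will be measured by
\begin{equation*}
\beta_m=N^{-1/4}+\frac1q\sum_{k=1}^qk\alpha(k).
\end{equation*}
Clearly $q\alpha(q)\le2\beta_m$, and changing the order of summation gives $\sum_m\beta_m<\infty$. This series may converge arbitrarily slowly. We therefore cannot afford to lose any unbounded factor in front of $\beta_m$, for example through a union bound over thresholds or block lengths.

The following known results will be used.

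\smallskip
\emph{Covariance inequality and central limit theorem} (Ibragimov, 1962). If $W$ is centered, $|W|\le M$, and $W$ depends only on $(U_i)_{i\ge k}$, then $E|E(W|\F_0)|\le4M\alpha(k)$. Moreover, $S_k/\sqrt k$ converges in law to $\mathcal N(0,\sigma^2(I))$.

\emph{Moments} (Rio, 2017, Theorem 6.3). With $s_l^2=\sum_{i,j\le l}|\cov(Y_i,Y_j)|$, one has $E\max_{k\le l}|S_k|^3\le C(s_l^3+l\sum_{k<l}(k+1)\alpha(k))$. As $\alpha$ is monotone, we get for fixed $K$
\begin{equation}\label{eq:mom}
ES_l^2\le Clv,\qquad E\max_{k\le l}|S_k|^3\le Clq\beta_m\qquad(l\le Kq).
\end{equation}

\emph{Coupling} (Rio, 2017, Lemma 5.2, applied successively). Let $B_1,B_2,\dots$ be real variables bounded by $M$ that depend on successive stretches of $(U_i)$ at distance at least $k$. On an extension of the probability space there are independent $\tilde B_i$, distributed as $B_i$, with $E|B_i-\tilde B_i|\le CM\alpha(k)$.

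\emph{Independent summands} (Fuk and Nagaev, 1971; Borovkov, 1972). Let $\xi_i$ be independent and centered, $V=\sum E\xi_i^2$, and $\pi(t)=P(\max_k|\xi_1+\dots+\xi_k|>t)$. Then
\begin{equation}\label{eq:FN}
\pi(t)\le2e^{-ct^2/V}+Ct^{-3}\sum E|\xi_i|^3 .
\end{equation}
If $|\xi_i|\le\lambda$, Bennett's inequality in its maximal form gives $\pi(4\lambda)\le C(V/\lambda^2)^4$.

\emph{Gaussian quadratic forms} (Hanson and Wright, 1971). Let $\Gamma$ be a symmetric matrix with nonnegative entries and zero diagonal, whose operator norm and squared Hilbert--Schmidt norm are at most $\tau$. For a standard normal vector $g$ and $0<\eta<1$, one has $P(|g^{\top}\Gamma g|>\eta)\le2e^{-c\eta^2/\tau}$.

\smallskip
The first lemma uses a telescoping argument as in Dedecker and Rio (2000). The second is a variant of an inequality of Merlev\`ede and Rio (2012) that keeps track of $v$.

\begin{lem}\label{lem:huber}
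Let $\varphi(x)=x^2/2$ for $|x|\le\lambda$ and $\varphi(x)=\lambda|x|-\lambda^2/2$ otherwise. If the $W_j$, $j\ge1$, are bounded, centered and $\F_j$-measurable, then for all $k,r\in\N$
\begin{equation*}
E\varphi\Big(\sum_{j=1}^kW_j\Big)\le\sum_{j=1}^k\Big(\sum_{(j-r)_+<i\le j}E|W_iE(W_j|\F_i)|+\lambda E|E(W_j|\F_{j-r})|\Big).
\end{equation*}
\end{lem}

\begin{proof}
Let $T_j$ be the partial sums, with $T_j=0$ for $j\le0$. Then $\varphi(T_j)-\varphi(T_{j-1})\le\varphi'(T_{j-1})W_j+W_j^2/2$. Write $\varphi'(T_{j-1})$ as $\varphi'(T_{j-r})$ plus the increments $\varphi'(T_i)-\varphi'(T_{i-1})$, $j-r<i<j$. The first term is bounded by $\lambda$, and the $i$-th increment is $\F_i$-measurable and bounded by $|W_i|$.
\end{proof}

Let $\Delta_m(L)=\max\{|S_j-S_i|:0\le i\le j\le2N,\ j-i\le L\}$.

\begin{lem}\label{lem:FN}
Fix $\eps>0$. For integers $q\le k\le2N$ and $q\le L\le N$, and for $t\ge\eps\sqrt N$, $x\ge1$,
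\begin{align}
P\big(\max_{j\le k}|S_j|>t\big)&\le4e^{-ct^2/(kv)}+C\beta_mk/N,\label{eq:max}\\
P\big(\Delta_m(L)>\eps\sqrt N\big)&\le C\big(e^{-cN/(Lv)}+\beta_m\big),\label{eq:Delta}\\
P\big(\max_{N\le n<2N}|u_n-p|>x/\sqrt N\big)&\le C\big(e^{-cx^2}+\beta_m\big).\label{eq:un}
\end{align}
\end{lem}

\begin{proof}
Cut $\{1,\dots,k\}$ into at most $2k/q$ pieces of length $q$, the last possibly shorter. By \eqref{eq:mom}, a partial sum inside some piece exceeds $t/4$ in modulus with probability at most $Ckq\beta_m/t^3\le C\beta_mk/N$. Couple the sums over odd pieces to independent variables, and likewise those over even pieces. The total error has mean at most $Ck\alpha(q)$, so it exceeds $t/4$ with probability at most $C\beta_mk/N$. Applying \eqref{eq:FN} and \eqref{eq:mom} to both families proves \eqref{eq:max}.

For \eqref{eq:Delta}, cover $\{1,\dots,2N\}$ by at most $3N/L$ stretches of length $L$ and use \eqref{eq:max} with $t=\eps\sqrt N/3$. Since $v\le C$, the factor $N/L$ in front of the exponential is absorbed by decreasing $c$. The event in \eqref{eq:un} forces $|S_n([0,u])|\ge x\sqrt N$ for some $n<2N$ and one of the points $u=p\pm x/\sqrt N$, so \eqref{eq:max} applies again.
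\end{proof}

We need a window around $p$ that eventually contains $u_n$ and has small variance. Put
\begin{equation*}
w_m=\frac1m+\beta_m+\sum_{k=0}^q\min(\alpha(k),N^{-1/2}),\qquad x_m=w_m^{-1/4},
\end{equation*}
and $J_m=[p-x_m/\sqrt N,\,p+x_m/\sqrt N]$. Bound each minimum by $\alpha(k)^{1/2}N^{-1/4}$ and apply the Cauchy--Schwarz inequality. The square of the sum in $w_m$ is then at most $Cq^{-1/2}\sum_{k\le q}(k+1)^{1/2}\alpha(k)$, which is summable in $m$. Consequently
\begin{equation}\label{eq:w}
\sum_mw_m^2<\infty,\qquad\sum_me^{-cx_m^2}<\infty\ \text{ for all }c>0,\qquad v_m(J_m)\le2w_m^{3/4},
\end{equation}
the last for large $m$. Note also that $x_m\le m^{1/4}$.

\begin{lem}\label{lem:osc}
Almost surely, $\sup_{u\in J_m}\sqrt n\,|G_n(u)-u-G_n(p)+p|\to0$.
\end{lem}

\begin{proof}
Fix $\eps>0$ and put $\lambda=\eps\sqrt N$. Consider the at most $Cx_m$ initial subintervals $I$ of $J_m$ whose length is a multiple of $\eps/\sqrt N$, together with $J_m$. By monotonicity of $G_n$, it suffices to show that almost surely, for large $m$, all of them satisfy $\max_{n\le2N}|S_n(I)|\le12\lambda$.

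Cover $\{1,\dots,2N\}$ by at most $3N/k$ consecutive pieces of length $k=\lceil N^{2/3}\rceil$, and let $\nu_s(I)$ count the $U_i\in I$ in piece $s$. For large $m$ we have $k|J_m|\le\lambda/2$, so \eqref{eq:max} gives
\begin{equation*}
P\big(\max_s\nu_s(J_m)>\lambda\big)\le C\beta_m .
\end{equation*}
Outside this single event, $\nu_s(I)$ equals $Z_s=\min(\nu_s(I),\lambda)$ for all $s$ and all $I$, and an incomplete piece contributes at most $\lambda$ to $|S_n(I)|$.

Now fix $I$. Lemma \ref{lem:huber} with $r=q$ gives $E\varphi(S_k)\le Ck(v+\beta_m)\le Ckw_m^{3/4}$. We have $|Z_1-k|I||\le\min(|S_k|,\lambda)$ and $0\le\nu_1(I)-Z_1\le S_k\one_{\{S_k>\lambda/2\}}\le4\varphi(S_k)/\lambda$. Hence, for large $m$,
\begin{equation*}
\sum_s\var Z_s\le CNw_m^{3/4},\qquad\sum_s\big|EZ_s-k|I|\big|\le C\sqrt Nw_m^{3/4}\le\lambda .
\end{equation*}
Couple the odd and the even $Z_s$ to independent variables. As $\alpha(k)\le C/k$, the total error has mean at most $C\lambda N/k^2$, and it exceeds $\lambda$ with probability at most $CN^{-1/3}$. By Bennett's inequality, the centered partial sums of either independent family exceed $4\lambda$ in modulus with probability at most $Cw_m^3$. The union over $I$ costs $Cx_m(N^{-1/3}+w_m^3)$, which is summable by \eqref{eq:w}. The Borel--Cantelli lemma completes the proof.
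\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bahadur}]
By \eqref{eq:un} and \eqref{eq:w}, almost surely $u_n$ is eventually in the interior of $J_m$. Since $G_n(u_n-)\le p\le G_n(u_n)$, Lemma \ref{lem:osc} gives almost surely
\begin{equation}\label{eq:lin}
u_n-p=p-G_n(p)+o(n^{-1/2}),\qquad G_n(u)-p=u-u_n+o(n^{-1/2}),
\end{equation}
the latter uniformly in $u\in J_m$. This proves the first assertion. Under \eqref{eq:LL}, $Q(p+h)=t_p+h/f+o(|h|/\sqrt{\log\log(1/|h|)})$. By \eqref{eq:un} with $x=C\sqrt{\log m}$, we have $u_n-p=O(\sqrt{\log\log n/n})$ almost surely. The second assertion follows.
\end{proof}

We turn to the bootstrap variance $V_{n,l}(I)=l^{-1}\var^\star\big(\sum_{i=1}^l\one_{\{U_i^\star\in I\}}\big)$.

\begin{lem}\label{lem:var}
For every $\eps>0$ there are $l_0,C,c$ such that for all $I$, $m$ and integers $q\le L\le N$,
\begin{equation*}
P\Big(\max_{N\le n\le2N}\ \max_{l_0\le l\le L}|V_{n,l}(I)-\sigma^2(I)|>\eps\Big)\le C\big(e^{-cN/(Lv)}+\beta_m\big).
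\end{equation*}
\end{lem}

\begin{proof}
Call an event \emph{negligible} if its probability obeys a bound of this form. Since $\beta_m\ge N^{-1/4}$, we may take $m$ large. For a finitely supported sequence $z=(z_i)_{i\in\Z}$, define a norm by
\begin{equation*}
\|z\|_l^2=\frac1l\sum_{j\in\Z}(z_{j-l+1}+\dots+z_j)^2=\sum_{i,i'}\Big(1-\frac{|i-i'|}l\Big)_+z_iz_{i'} .
\end{equation*}
Then $\|z\|_l\le\sum_i|z_i|$, and by Minkowski's inequality
\begin{equation}\label{eq:mink}
\big|\sqrt{l+l'}\,\|z\|_{l+l'}-\sqrt l\,\|z\|_l\big|\le\sqrt{l'}\,\|z\|_{l'} .
\end{equation}
Let $Y^{(n)}$ be $(Y_1,\dots,Y_n)$ extended by zeros. Fix $n\in[N,2N]$, $\eta\in(0,1)$ and $d\in\N$. Let $\mathcal G$ be the set of integers $l\le L$ of the form $k2^i$ with $1\le k<2^d$ and $i\ge0$. It has at most $2^d$ elements between consecutive powers of two. We claim that outside a negligible event
\begin{equation}\label{eq:claim}
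\big|\,n^{-1/2}\|Y^{(n)}\|_l-(ES_l^2/l)^{1/2}\big|\le\eta\qquad\text{for all }l\in\mathcal G .
\end{equation}
Below, $A$ is a large integer and $\eta'>0$ is small, both depending only on $\eta$ and the mixing coefficients.

\emph{Step 1: $l\le A^2q$.} For $1\le j\le3N$, let $Z_j$ be the square of the sum of the $Y_i$ over some deterministic, possibly empty, interval of indices in $(j-l,j]$. We show that
\begin{equation}\label{eq:short}
P\Big(\Big|\sum_j(Z_j-EZ_j)\Big|>\eta'Nl\Big)\le C\beta_m\,l/q .
\end{equation}
Apply Lemma \ref{lem:huber} to $W_j=(Z_j-EZ_j)/(Nl)$ with $\lambda=1$ and $r=2l+q$. We have $|W_j|\le l/N$. Also $EZ_j^2\le lEZ_j^{3/2}$, so $EW_j^2\le Cq\beta_m/N^2$ by \eqref{eq:mom}. The pairs with $j-i<2l$ thus contribute at most $Clq\beta_m/N$. By the covariance inequality, the remaining pairs contribute at most
\begin{equation*}
CN\Big(\frac lN\Big)^2\sum_{l\le k<l+q}\alpha(k)\le C\frac lN\sum_{k<l+q}k\alpha(k)\le Clq\beta_m/N .
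\end{equation*}
The terms $E|E(W_j|\F_{j-r})|$ add up to at most $Cl\alpha(q)$. This proves \eqref{eq:short}.

The right side of \eqref{eq:short} sums to at most $C\beta_m$ over $l\in\mathcal G$ with $l\le A^2q$. Moreover $E\|Y^{(n)}\|_l^2/n=ES_l^2/l+O(l/N)$. So \eqref{eq:claim} holds for these $l$ outside a negligible event.

\emph{Step 2: $l>A^2q$.} Cut $\{1,\dots,n\}$ into pieces of alternating lengths $Aq$ and $q$, the last possibly shorter. Form $z$ from $Y^{(n)}$ by moving the whole sum of each piece to its last index. The partial sums $H_j$ of $Y^{(n)}-z$ vanish at these indices and outside $[1,n]$. Elsewhere they are sums over an initial part of one piece. By \eqref{eq:short} with $Aq$ in place of $l$, outside a negligible event $\sum_jH_j^2\le C'NAq$, with $C'$ independent of $A$. Then, simultaneously for all $l>A^2q$,
\begin{equation}\label{eq:move}
\|Y^{(n)}-z\|_l^2\le\frac4l\sum_jH_j^2\le4C'N/A .
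\end{equation}

Write $z=z'+z''$, separating long and short pieces, and treat each family as follows. Couple its sums to independent variables $\sqrt n\,\xi_k$, placed at the same indices $i_k$. The total error has mean at most $CN\alpha(q)\le C\sqrt N\beta_m$. So outside a negligible event, the coupling changes each of the norms $\|\cdot\|_l$ by at most $\eta'\sqrt n$. There are at most $CN/q$ variables, the $i_k$ are at least $q$ apart, and by \eqref{eq:mom}
\begin{equation*}
|\xi_k|\le C,\qquad E\xi_k^2\le Cqv/N,\qquad E|\xi_k|^3\le Cq\beta_m/N .
\end{equation*}
After division by $n$, the squared norm of the coupled sequence is
\begin{equation*}
\sum_k\xi_k^2+\Lambda_l,\qquad\Lambda_l=\sum_{k\ne k'}\Big(1-\frac{|i_k-i_{k'}|}l\Big)_+\xi_k\xi_{k'} .
\end{equation*}
The first sum does not depend on $l$ and has variance at most $C\beta_m$. It is thus within $\eta'$ of its mean outside a negligible event.

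For $\Lambda_l$ we use Lindeberg's method for multilinear forms, as in Rotar' (1979). Take a smooth $\psi:\R\to[0,1]$ that vanishes on $[-\eta'/2,\eta'/2]$ and equals $1$ outside $[-\eta',\eta']$. Replace the $\xi_k$ one at a time by independent centered normal variables with the same variances. The form is affine in $\xi_k$, and the coefficient of $\xi_k$ is a sum of at most $2l/q$ independent centered terms. By Rosenthal's inequality, its third absolute moment is at most $C((l/N)^{3/2}+l\beta_m/N)\le Cl/N$. By Taylor's formula, all replacements together change $E\psi(\Lambda_l)$ by at most $C\beta_ml/N$.

The matrix of the resulting form in standard normal variables has row sums at most $Clv/N$. Its operator norm and its squared Hilbert--Schmidt norm obey the same bound. Therefore
\begin{equation*}
P(|\Lambda_l|>\eta')\le2e^{-cN/(lv)}+C\beta_ml/N,
\end{equation*}
and the union of these events over $l\in\mathcal G$, $l>A^2q$, is negligible.

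If $A$ and then $m$ are large, $\sum_kE\xi_k^2$ is as close as we wish to $\sigma^2(I)$ for the long pieces and to $0$ for the short ones. Also $ES_l^2/l$ is close to $\sigma^2(I)$. With \eqref{eq:move} and the triangle inequality, this proves \eqref{eq:claim}.

\emph{Step 3: all $l$ and $n$.} Every $l\le L$ is $l'+l''$ with $l'\in\mathcal G$ and $0\le l''<2^{1-d}l$. The powers of two up to $L$ belong to $\mathcal G$. So the binary expansion of $l''$, \eqref{eq:mink} and \eqref{eq:claim} give $\sqrt{l''}\|Y^{(n)}\|_{l''}\le C''\sqrt{nl''}$, with $C''$ independent of $d$ and $\eta$. Choose $d$ and then $l_0$ large. By \eqref{eq:mink}, $n^{-1/2}\|Y^{(n)}\|_l$ is then within $2\eta$ of $\sigma(I)$ for all $l_0\le l\le L$.

Use this for a bounded number of values of $n$, running from $N$ to $2N$ with consecutive ratios at most $1+\eta$. Fewer than $l$ windows straddle the end of the sample. Hence, for $n\le n'\le2N$ and $l\le L$,
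\begin{gather*}
\|Y^{(n)}\|_l^2\le\|Y^{(n')}\|_l^2+\Delta_m(L)^2,\\
\big|V_{n,l}(I)-n^{-1}\|Y^{(n)}\|_l^2\big|\le2\Delta_m(L)^2/n+LS_n^2/n^2 .
\end{gather*}
By \eqref{eq:Delta} and \eqref{eq:max}, outside a negligible event $\Delta_m(L)^2\le\eta N$ and $\max_{n\le2N}S_n^2\le\eta N^2/L$. Taking $\eta$ small proves the lemma.
\end{proof}

From now on $\sigma^2>0$, and $S_k$ and $\Delta_m$ refer to $I=[0,p]$. Let $\Phi$ be the standard normal distribution function, and put
\begin{equation*}
T_n^\star=\sqrt n\,\big(G_n(p)-G_n^\star(p)\big),\qquad e_n(l)=\sup_y\big|P^\star\big(\sqrt n(u_n^\star-u_n)\le y\big)-\Phi(y/\sigma)\big| .
\end{equation*}

\begin{lem}\label{lem:boot}
Let $l_n\to\infty$ and $l_n/n\to0$.
\begin{enumerate}
\item[(a)] $e_n(l_n)\to0$ in probability.
\item[(b)] Under \eqref{B}, $\max_{l_n'\le l\le l_n}e_n(l)\to0$ almost surely whenever $l_n\ge l_n'\to\infty$.
\item[(c)] Almost surely, the bootstrap law of $T_n^\star$ tends to $\mathcal N(0,\sigma^2)$ along every subsequence on which $\sqrt n(u_n-p)$ is bounded and $e_n(l_n)\to0$.
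\end{enumerate}
\end{lem}

\begin{proof}
Let $L_m$ be the maximum of $q$ and the $l_n$ with $N\le n<2N$, so that $L_m=o(N)$. Choose $x_m'\to\infty$ with $x_m'\le x_m$ and $x_m'^2=o(N/L_m)$. Under \eqref{B} we can also arrange that
\begin{equation}\label{eq:xprime}
\sum_me^{-cx_m'^2}<\infty\quad\text{for all }c>0 .
\end{equation}
Indeed, choose $m_1<m_2<\cdots$ with $\sum_{m\ge m_k}\exp(-N/(k^2L_m))\le2^{-k}$, and put $x_m'^2=\min(x_m^2,N/(kL_m))$ for $m_k\le m<m_{k+1}$.

Let $J=(p-x_m'/\sqrt N,\,p+x_m'/\sqrt N]$. For an interval $I\subset J$, the number of points of a block in $I$ is at most the number in $J$. Comparing second moments gives
\begin{equation*}
V_{n,l}(I)\le V_{n,l}(J)+l\Big(\frac1n\sum_{i=1}^n\one_{\{U_i\in J\}}\Big)^2 .
\end{equation*}
By Lemma \ref{lem:osc}, the last term is almost surely $O(L_mx_m'^2/N)=o(1)$. By \eqref{eq:w}, $\sum_m\exp(-c/v_m(J))<\infty$ for every $c>0$. Since $\sigma^2(J)\to0$, Lemma \ref{lem:var} shows that almost surely $\sup_{I\subset J}V_{n,l}(I)\to0$ as $n,l\to\infty$ with $l\le L_m$.

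Suppose that $|u_n-p|\le x_m'/(2\sqrt N)$, and fix $y$. For large $n$, the point $u=u_n+y/\sqrt n$ is in $J$. We have $u_n^\star\le u$ if and only if $G_n^\star(u)\ge p$, and $\sqrt n(G_n(u)-p)=y+o(1)$ by \eqref{eq:lin}. The variable $\sqrt n(G_n^\star(u)-G_n(u))+T_n^\star$ is centered under $P^\star$. Its variance is $(n/bl)V_{n,l}(I)$, where $I$ is the interval between $p$ and $u$. Hence
\begin{equation}\label{eq:bootlin}
\{\sqrt n(u_n^\star-u_n)\le y\}=\{T_n^\star\le y+\rho_n^\star(y)\},\qquad E^\star\rho_n^\star(y)^2\to0,
\end{equation}
as $n,l\to\infty$ with $l\le L_m$, outside a null set not depending on $y$. This proves (c).

Given the data, $T_n^\star$ is a sum of $b$ i.i.d.\ centered terms bounded by $8\Delta_m(L_m)/\sqrt n$, with total variance $(n/bl)V_{n,l}([0,p])$. By \eqref{eq:Delta} and Lemma \ref{lem:var}, this bound tends to $0$ and this variance to $\sigma^2$ in probability. Under \eqref{B}, they do so almost surely and uniformly in $l_n'\le l\le l_n$. By \eqref{eq:un}, the condition $|u_n-p|\le x_m'/(2\sqrt N)$ holds with probability tending to one, and under \eqref{eq:xprime} it almost surely holds for large $n$. Lindeberg's theorem and \eqref{eq:bootlin} give (a) and (b).
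\end{proof}

For necessity we have to show that certain rare events occur infinitely often. Crude lower bounds suffice, because constants in the exponents will not matter.

\begin{lem}\label{lem:steer}
There is a $C_0$ such that for all large $k$, all $z\in\R$ and all $K\in\N$ with $z^2\le K\le\sqrt{\log k}$,
\begin{equation*}
P\big(|S_k-z\sqrt k|\le2\sqrt{k/K}\big)\ge e^{-C_0K}.
\end{equation*}
\end{lem}

\begin{proof}
Let $g=\lfloor k^{1/4}\rfloor$ and $s=\lfloor k/K\rfloor-g$. In $\{1,\dots,k\}$ take $K$ pieces of length $s$ separated by gaps of length $g$, with sums $T_1,\dots,T_K$. At most $K(g+1)\le\sqrt{k/K}$ indices are left over. Put $\tau=z\sqrt k/K$, so that $|\tau|\le2\sqrt s$. By the central limit theorem, $T_i-\tau$ falls into each of $[0,\sqrt s]$ and $[-\sqrt s,0]$ with probability at least some fixed $\delta\in(0,1)$.

Let $A_i=\{|T_1+\dots+T_i-i\tau|\le\sqrt s\}$. Split $A_i$ according to the sign of $T_1+\dots+T_i-i\tau$, and require $T_{i+1}-\tau$ to lie in the interval of opposite sign. This gives $P(A_{i+1})\ge\delta P(A_i)-2\alpha(g)$. As $\alpha(g)\le Ck^{-1/4}$, we get $P(A_K)\ge\delta^K-2K\alpha(g)\ge\delta^K/2$ for large $k$. Finally, $A_K$ implies the event in the statement.
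\end{proof}

\begin{lem}\label{lem:BC}
Let $\M\subset\N$, let $y_m\to\infty$ along $\M$, and let $\sum_{m\in\M}e^{-y_m}=\infty$. Let $E_m\in\sigma(U_i:Ne^{-y_m}<i\le2N)$, and let $B_m$ be arbitrary events. Suppose that for large $m\in\M$
\begin{equation*}
P(E_m)\ge e^{-y_m/2},\qquad P(B_m)\le C(e^{-y_m}+\beta_m).
\end{equation*}
Then almost surely $E_m\setminus B_m$ occurs for infinitely many $m\in\M$.
\end{lem}

\begin{proof}
The sets $\M_R=\{m\in\M:R\le y_m<R+1\}$, $R\in\N$, are finite and disjoint. As the series diverges, $|\M_R|\ge e^R/R^2$ for infinitely many $R$. For such large $R$, select $\lceil e^{3R/4}\rceil$ elements of $\M_R$ at mutual distance at least $2R+4$. If $m'<m$ are selected, the index ranges of $E_{m'}$ and $E_m$ are at least $2^{m'}$ apart. So the probability that no selected $E_m$ occurs, or that some selected $B_m$ occurs, is at most
\begin{equation*}
\exp\big(-e^{R/4-1/2}\big)+Ce^{-R/4}+\sum_{m\ge\min\M_R}\big(\alpha(2^m)+C\beta_m\big).
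\end{equation*}
Since $\min\M_R\to\infty$, this tends to zero, and the lemma follows.
\end{proof}

When applying Lemma \ref{lem:BC} we always assume $y_m\le2\log m$. This is no restriction, as the other indices contribute a convergent series.

\begin{lem}\label{lem:visit}
There is a $C_1$ with the following property. If $|z_m|\to\infty$ along $\M\subset\N$ and $\sum_{m\in\M}\exp(-C_1z_m^2)=\infty$, then almost surely
\begin{equation*}
\liminf_{m\in\M}\big|\sqrt N(u_N-p)-z_m\big|=0 .
\end{equation*}
\end{lem}

\begin{proof}
Take $C_1=6C_0$, $y_m=C_1z_m^2$ and $i_m=\lfloor Ne^{-y_m}\rfloor$. For $\eta>0$ let
\begin{equation*}
E_m=\big\{|S_N-S_{i_m}+z_m\sqrt N|\le\eta\sqrt N\big\},\qquad B_m=\big\{|S_{i_m}|>\eta\sqrt N\big\}.
\end{equation*}
Lemma \ref{lem:steer} with $k=N-i_m$ and $K=\lceil2z_m^2\rceil$ gives $P(E_m)\ge e^{-y_m/2}$ for large $m$. Chebyshev's inequality gives $P(B_m)\le Ce^{-y_m}$. Apply Lemma \ref{lem:BC}, and recall from \eqref{eq:lin} that $\sqrt N(u_N-p)=-S_N/\sqrt N+o(1)$.
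\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first note that $r_j(\eps)\to\infty$ for every $\eps$ if and only if
\begin{equation}\tag{W}\label{W}
\frac{Q(p+yh)-Q(p)}{a(h)}\to y\quad\text{as }h\downarrow0,\text{ locally uniformly in }y\in\R .
\end{equation}
For $h=2^{-j}$ this follows by adding or subtracting increments. A general $h$ is $\theta2^{-j}$ with $1/2<\theta\le1$, and is covered by local uniformity.

Define the nondecreasing functions
\begin{equation*}
g_{n,u}(y)=\frac{Q(u+y/\sqrt n)-Q(u)}{a(1/\sqrt n)},\qquad g_n=g_{n,p}.
\end{equation*}
Let $Z$ have law $\mathcal N(0,\sigma^2)$, and let $d_n(u)$ be the Kolmogorov distance between the laws of $g_{n,u}(Z)$ and $g_n(Z)$. By \eqref{eq:lin}, $\sqrt n(u_n-p)$ converges in law to $Z$. Monotone maps do not increase the Kolmogorov distance, so
\begin{equation}\label{eq:reduce}
|D_n(l)-d_n(u_n)|\le e_n(l)+o(1),
\end{equation}
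with a deterministic $o(1)$. Under \eqref{W}, $g_n(Z)$ converges in law to $Z$. Then, along any subsequence,
\begin{equation}\label{eq:local}
d_n(u_n)\to0\quad\Longleftrightarrow\quad g_{n,u_n}(y)\to y\text{ locally uniformly}.
\end{equation}

\emph{Part (a).} If \eqref{W} holds, tightness of $\sqrt n(u_n-p)$ gives $d_n(u_n)\to0$ in probability. Weak consistency follows from \eqref{eq:reduce} and Lemma \ref{lem:boot}(a).

Conversely, weak consistency gives $d_n(u_n)\to0$ in probability. The law of $Z$ charges every open interval. So for each $s\in\R$ there are numbers $s_n\to s$ with $d_n(p+s_n/\sqrt n)\to0$. If $g,\tilde g$ are nondecreasing and $g(y)>\tilde g(y+\eta)$, the laws of $g(Z)$ and $\tilde g(Z)$ are at distance at least $P(y<Z<y+\eta)$. Hence, for every $y$ and $\eta>0$ and all large $n$,
\begin{equation}\label{eq:cauchy}
g_n(y-\eta)\le g_n(s_n+y)-g_n(s_n)\le g_n(y+\eta).
\end{equation}
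We have $g_n(0)=0$ and $g_n(1)=1$. The choice $y=3/4$, $\eta=1/4$ gives $g_n(s+1/2)-g_n(s+1/4)\le1$ for large $n$, so the $g_n$ are eventually bounded on each compact set.

By Helly's theorem, every subsequence has a further subsequence converging pointwise to a finite nondecreasing $g$. By \eqref{eq:cauchy}, $g(s+y)=g(s)+g(y)$ whenever $s$, $y$ and $s+y$ are continuity points of $g$. The right-continuous version of $g$ is therefore additive, so $g$ is linear, and $g(1)=1$. Thus $g_n(y)\to y$, locally uniformly by monotonicity. This is \eqref{W} for $h=n^{-1/2}$, and hence for all $h$.

\emph{Part (b), sufficiency.} Condition \eqref{S} implies \eqref{W}, so $a(2h)/a(h)\to2$. For small $h$, and uniformly in $u$, $\omega(u,h)>\eps$ therefore implies $\omega(u,2h)>\eps/3$. That is, $r_{j-1}(\eps/3)\le r_j(\eps)/2$ for large $j$. Iterating this, we see that \eqref{S} improves itself to
\begin{equation*}
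\sum_j\exp\big(-c\,r_j(\eps)^2\big)<\infty\qquad\text{for all }c,\eps>0 .
\end{equation*}
Fix $i\in\N$ and put $j=\lfloor m/2\rfloor-i$, so that $2^i\le2^{-j}\sqrt n\le2^{i+1}$. By \eqref{eq:un} with $x=r_j(\eps)/2$ and the Borel--Cantelli lemma, almost surely $2^j|u_n-p|<r_j(\eps)$ for large $n$. Hence $\omega(u_n,2^{-j})\to0$ almost surely. By \eqref{W}, $a(2^{-j})\sim2^{-j}\sqrt n\,a(1/\sqrt n)$, and so $g_{n,u_n}(y)\to y$ uniformly in $|y|\le2^i$. As $i$ is arbitrary, \eqref{eq:local}, \eqref{eq:reduce} and Lemma \ref{lem:boot}(b) give $\max_{l_n'\le l\le l_n}D_n(l)\to0$ almost surely.

\emph{Part (b), necessity of \eqref{B}.} Assume strong consistency. By (a), \eqref{W} holds. Suppose that $\sum_me^{-y_m}=\infty$ for $y_m=c_0\kappa_m$ and some $c_0>0$. Let $n=n(m)$ attain the minimum $\kappa_m$, and write $l=l_n$. We have $y_m\to\infty$, and we keep only those $m$ with $y_m\le2\log m$, so that $l\ge c_0n/(2\log m)$. With $i_m=\lfloor Ne^{-y_m}\rfloor$, $\theta=\sqrt{c_0/(4C_0)}$ and $\delta\in(0,1)$, put
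\begin{align*}
E_m&=\big\{|S_n-S_{n-l}-\theta\sqrt n|\le2\sqrt l,\ \ |S_{n-l-q}-S_{i_m}|\le2\sqrt n\big\},\\
B_m&=\big\{|S_{i_m}|>\sqrt n\big\}\cup\big\{\Delta_m(\lceil\delta l\rceil)>\theta\sqrt N/8\big\}.
\end{align*}
Use Lemma \ref{lem:steer} with $K=\lceil\theta^2n/l\rceil$ and with $K=1$. For large $m$ it gives
\begin{equation*}
P(E_m)\ge e^{-2C_0-y_m/4}-\alpha(q)\ge e^{-y_m/2}.
\end{equation*}
If $\delta$ is fixed small enough, Chebyshev's inequality and \eqref{eq:Delta} give $P(B_m)\le C(e^{-y_m}+\beta_m)$. By Lemma \ref{lem:BC}, almost surely $E_m\setminus B_m$ occurs along an infinite subsequence. We work along it.

There $S_n=O(\sqrt n)$, so $\sqrt n(u_n-p)$ is bounded by \eqref{eq:lin}, and $g_{n,u_n}(y)\to y$ by \eqref{W}. Since $D_n(l_n)\to0$, the bootstrap law of $g_{n,u_n}(\sqrt n(u_n^\star-u_n))$ tends to that of $Z$. Hence $e_n(l_n)\to0$, and $T_n^\star$ is asymptotically normal by Lemma \ref{lem:boot}(c).

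Write $T_n^\star=\zeta_1+\dots+\zeta_b$ as the sum of the centered contributions of the blocks. They are i.i.d.\ and $b\to\infty$, so convergence of the sum forces them to be asymptotically negligible. The normal convergence criterion for null arrays (Kallenberg, 2002, Theorem 5.15) then gives $bP^\star(|\zeta_1|\ge\theta/2)\to0$. But each of the blocks $(n-l-i,n-i]$, $0\le i\le\lceil\delta l\rceil$, has centered sum at least
\begin{equation*}
\theta\sqrt n-2\sqrt l-\theta\sqrt n/4-l|S_n|/n\ge\theta\sqrt n/2
\end{equation*}
for large $m$. So $bP^\star(|\zeta_1|\ge\theta/2)\ge\delta bl/n\ge\delta/2$, a contradiction.

\emph{Part (b), necessity of \eqref{S}.} We now know \eqref{W} and \eqref{B}. By Lemma \ref{lem:boot}(b), \eqref{eq:reduce} and \eqref{eq:local}, almost surely $g_{n,u_n}(y)\to y$ locally uniformly. If \eqref{S} fails for some $\eps$, there are points $s_j$ with
\begin{equation*}
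\omega(s_j,2^{-j})>\eps,\qquad\sum_j\exp\big(-4^j(s_j-p)^2\big)=\infty,
\end{equation*}
and $2^j|s_j-p|\to\infty$ by \eqref{W}. Fix $i\ge1$ with $4^i\ge C_1$. Apply Lemma \ref{lem:visit} with $m=2(j-i)$ and $z_m=\sqrt N(s_j-p)$. It shows that almost surely $|u_N-s_j|\le2^{-j}$ for infinitely many $j$. For these $j$, the interval $[s_j-2^{-j},s_j+2^{-j}]$ lies within distance $1/\sqrt N=2^{i-j}$ of $u_N$. Hence, uniformly in $|y|\le1$,
\begin{equation*}
Q(s_j+y2^{-j})-Q(s_j)=\big(2^{-i}y+o(1)\big)\,a(2^{i-j})=\big(y+o(1)\big)\,a(2^{-j}).
\end{equation*}
This contradicts $\omega(s_j,2^{-j})>\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\kappa_m/\log m\to\infty$, \eqref{B} holds, and we only have to check \eqref{S}. A positive continuous derivative gives $r_j(\eps)\ge c2^j$ for large $j$. Under \eqref{eq:LL}, $Q(p+h)-Q(p)-h/f=o(2^{-j})$ uniformly in $|h|\le3\sqrt{\log j}\,2^{-j}$, so $r_j(\eps)\ge2\sqrt{\log j}$ for large $j$. This proves (a).

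For (b) we use the idea of the Marcinkiewicz integral (Stein, 1970, Chapter I). Fix rationals $\theta,\eps>0$ and $k\in\N$, and put
\begin{align*}
B_j&=\Big\{u\in(0,1):\sup_{|h|\le2^{-j}}|Q(u+h)-Q(u)-\theta h|>\eps2^{-j}\Big\},\\
H&=\big\{u\in[0,1]:\operatorname{dist}(u,B_j)\ge2^{-j}\text{ for all }j\ge k\big\}.
\end{align*}
The set $H$ is closed. For $j\ge k$, each point of $B_j$ lies in a component $I$ of $(-1,2)\setminus H$ with $|I|\ge2^{-j}$. Therefore
\begin{align*}
\int_H\sum_{j\ge k}e^{-4^j\operatorname{dist}(u,B_j)^2}\,du&\le\sum_I\ \sum_{j:2^{-j}\le|I|}\ \int_{\R\setminus I}e^{-4^j\operatorname{dist}(u,I)^2}\,du\\
&\le2\sqrt\pi\sum_I|I|<\infty .
\end{align*}
So the integrand on the left is finite almost everywhere on $H$. Remove the exceptional null sets for all $\theta,\eps,k$.

As $F$ is absolutely continuous, $0<F'(t_p)<\infty$, and thus $0<Q'(p)<\infty$, for almost every remaining $p$. Given such a $p$ and a rational $\eps>0$, take $\theta$ with $|\theta-Q'(p)|<\eps/2$. Then $p\in H$ for some $k$. For large $j$, all $u\notin B_j$ satisfy $\omega(u,2^{-j})\le2\eps/Q'(p)$. Hence $r_j(2\eps/Q'(p))\ge2^j\operatorname{dist}(p,B_j)$, and \eqref{S} follows.
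\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\Psi$ be the countable set of bounded, continuous, nondecreasing, piecewise linear functions with finitely many rational vertices and $\psi(0)=0$. A law with median $0$ is the law of $g(Z)$ for a nondecreasing $g$ with $g(0)=0$. Such a $g$ is an almost everywhere limit of elements of $\Psi$. As the set of limit points is closed, it suffices to obtain the law of $\psi(Z)$ for each $\psi\in\Psi$.

Take a sequence $(\psi_j)$ in which every element of $\Psi$ occurs on a set of indices of positive density. Put $K_j=(\log j)^{1/8}$ and $s_j=p+K_j^22^{-j}$. For large $j$, the intervals $I_j=\{u:|u-s_j|\le2K_j2^{-j}\}$ are disjoint subsets of $(p,1)$. For each such $j$ with $\sup|\psi_j|<K_j$, define
\begin{equation*}
Q(s_j+y2^{-j})=s_j+2^{-j}\big(\psi_j(y)+y/j\big),\qquad|y|\le K_j,
\end{equation*}
and interpolate linearly so that $Q(u)=u$ at the ends of $I_j$. Everywhere else let $Q(u)=u$. Then $Q$ is an increasing homeomorphism of $(0,1)$. On $I_j$ we have $|Q(u)-u|\le4K_j2^{-j}=o(u-p)$. So its inverse $F$ satisfies $F'(t_p)=1$.

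Fix $\psi\in\Psi$. The series $\sum\exp(-C_1\sqrt{\log j})$ over the $j$ with $\psi_j=\psi$ diverges. By Lemma \ref{lem:visit}, almost surely $\sqrt n(u_n-s_j)\to0$ along a sequence of such $j$, where $n=4^j$. Along it,
\begin{equation*}
\sqrt n\,\big(Q(u_n+y/\sqrt n)-Q(u_n)\big)\to\psi(y)
\end{equation*}
locally uniformly. By Lemma \ref{lem:boot}(b), the bootstrap law of $\sqrt n(Q(u_n^\star)-Q(u_n))$ tends to the law of $\psi(Z)$ along the same sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
As in Doukhan, Massart and Rio (1994), dependence is created by long runs. Replacing $\gamma(k)$ by $\min(\gamma(k),1/k)$ preserves divergence, by Cauchy condensation. Let $L$ take the value $2^j$ with probability $2^{-j}(\gamma(2^j)-\gamma(2^{j+1}))$ for $j\ge1$, and the value $1$ otherwise. Then
\begin{equation*}
E(L-k)_+\le\gamma(k)\quad(k\ge1),\qquad EL^2\ge\frac12\sum_{j\ge1}2^j\gamma(2^j)=\infty .
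\end{equation*}
Let $\xi_i$, $i\in\Z$, be i.i.d.\ uniform on $(0,1)$. Let $L_i$ be a fixed nonincreasing function of $\xi_i$ with the law of $L$. We say that run $i$ covers the times $i\le t<i+L_i$. Since $EL<\infty$, each $t$ is covered by finitely many runs. Let $M_t$ be the smallest $\xi_i$ among them. Its distribution function $H$ is continuous. With i.i.d.\ symmetric signs $\epsilon_t$ independent of $\xi=(\xi_i)$, put $X_t=\epsilon_tH(M_t)$.

This sequence is stationary and uniform on $[-1,1]$. Unless a run $i\le0$ covers time $k$, the future $(X_t)_{t\ge k}$ agrees with a function of $(\xi_i,\epsilon_i)_{i\ge1}$, which is independent of the past. Hence $\alpha(k)\le E(L-k)_+\le\gamma(k)$.

Call $i\ge1$ a record if $\xi_i=\min(\xi_1,\dots,\xi_i)$. Since $EL^2=\infty$, almost surely $L_i>100\sqrt i$ for infinitely many $i$. Passing to the last record up to $i$, we see that this happens for infinitely many records. The probability that $i$ is a record and is followed by another within $100\sqrt i$ steps is at most $100\,i^{-3/2}$, which is summable. Only finitely many runs $i\le0$ cover a positive time, and the record values tend to $0$.

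Given almost any $\xi$, there are therefore infinitely many $n$ for which $\mu=\min_{1\le t\le n}|X_t|$ is attained on a set $T$ of at least $50\sqrt n$ indices. Namely, take $n=i+\lfloor100\sqrt i\rfloor-1$ and $T=\{i,\dots,n\}$ for large records $i$ as above. Fix $\xi$ and such an $n$. All probabilities below are conditional on $\xi$.

Consider a sample in which $X_t$ appears $\nu_t$ times. Put $\nu(T)=\sum_{t\in T}\nu_t$ and $W=\sum_{t\notin T}\nu_t\epsilon_t$. If $|W|<\nu(T)$, then fewer than half of the points lie below $-\mu$ and fewer than half above $\mu$. The median of the sample is then $\mu$ or $-\mu$.

For the original sample $\nu_t=1$, and this has probability at least $1-n/|T|^2>1/2$. On the other hand, $\sqrt n(F_n(0)-1/2)$ depends only on the signs and is asymptotically normal. Hence $P(\sqrt n|R_n|>\eta)\ge1/4$ for a fixed small $\eta>0$ and all large $n$ of this kind. Fatou's lemma gives (a).

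For the bootstrap sample with any block length, the $\nu_t$ are independent of the signs and binomial with parameters $b$ and $l/n$. So $E\nu_t\ge1/2$ and $E\nu_t^2\le2$. The Paley--Zygmund and Chebyshev inequalities give
\begin{equation*}
P\big(\nu(T)\ge|T|/4\big)\ge\frac1{32},\qquad P\big(|W|\ge|T|/4\big)\le\frac{32n}{|T|^2}<\frac1{64}.
\end{equation*}
The largest atom of the law of the bootstrap median thus has expected mass at least $1/128$. The law of the sample median has no atoms, so $E(D_n(l_n)|\xi)\ge1/256$ for infinitely many $n$. Since $D_n\le1$, Fatou's lemma gives $E\limsup_nD_n(l_n)\ge1/256$, which proves (b).
\end{proof}

\end{document}
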